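\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Weak signals and the size of tests for the dimension of the non-Gaussian subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimension of the non-Gaussian subspace is often tested with the eigenvalues of the fourth order blind identification (FOBI) matrix, using an asymptotic or a bootstrap critical value. We ask whether these tests keep their level when the kurtosis of the signal is small. Both can fail, for different reasons. With many variables and signals above the noise level, the asymptotic test keeps its level if the proportion of signal components is below one half, while its worst-case size tends to one if the proportion is above one half. The bootstrap test is liberal already for a single signal. At the nominal level 0.05 its limiting rejection probability can be 0.17 with one signal and 0.96 with five. A simple correction of the statistic restores the level uniformly.
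\end{abstract}

\begin{IEEEkeywords}
Bootstrap, eigenvalue repulsion, FOBI, non-Gaussian component analysis, weak identification.
\end{IEEEkeywords}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent copies of
\[
x=Az+b,\qquad z=(z_1',z_2')',
\]
where $A\in\R^{p\times p}$ is nonsingular and $z$ has mean zero and identity covariance matrix. The signal $z_1\in\R^k$ and the noise $z_2\in\R^d$ are independent, $d=p-k$, and $z_2$ is Gaussian. This is the model of non-Gaussian component analysis (NGCA) \cite{Blanchard}. We take $1\le k<p$.

Write $\tilde x=\mathrm{Cov}(x)^{-1/2}(x-\E x)$. The FOBI matrix \cite{Cardoso} is $R=\E[\|\tilde x\|^2\tilde x\tilde x']$, and each noise component contributes to it an eigenvalue $p+2$. Nordhausen, Oja, Tyler and Virta \cite{NOTV} tested the hypothesis that the signal dimension is $k$ by comparing $d$ sample eigenvalues with this value. They gave an asymptotic test and, for small samples, a bootstrap test. Further versions are found in \cite{NOT,RN}, and a different resampling test in \cite{JRM}.

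The limiting theory of these tests holds the signal distribution fixed. The null hypothesis, however, puts no lower bound on the kurtosis of the signal, so at any sample size it contains models whose signal eigenvalues are close to those of the noise. Does this only make the tests conservative, or can it make them find components that are not there?

Two neighbouring problems suggest the first answer. For a rectangular matrix observed with isotropic Gaussian noise, the rank test behind the subvector Anderson--Rubin statistic keeps its level however weak the signal is \cite{GKMC}. The same was recently shown for likelihood ratio tests under semidefinite rank constraints and isotropy \cite{Concordet}. On the other hand, rank tests can be liberal under general covariance structures \cite{ChenFang}, as can likelihood ratio tests at singular points \cite{Drton}. The matrix $R-(p+2)I_p$ is symmetric with no sign restriction, and to our knowledge the question has not been studied for it. We show that here the asymptotic test fails even with isotropic noise and a clearly visible signal, and that the failure begins at $k/p=1/2$. We also compute the size distortion of the bootstrap test. The proofs use the subordination function of Pastur and Biane \cite{Pastur,Biane} and the known behaviour of outlying eigenvalues \cite{BGN}.

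Section~\ref{sec:stat} gives the limit of the test statistic under weak signals. The asymptotic and bootstrap tests are treated in Sections~\ref{sec:asy} and~\ref{sec:boot}, and a corrected test in Section~\ref{sec:fix}. Section~\ref{sec:final} states what remains open. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, $0<\alpha<1$. Matrices of order $p$ are partitioned into blocks of orders $k$ and $d$. A GOE matrix is symmetric with independent centred normal entries, of variance 2 on the diagonal and 1 above it.

\section{Test statistic under weak signals}\label{sec:stat}

By affine invariance we take $A=I_p$ and $b=0$. Let $\hat R$ be the sample FOBI matrix, let $\hat\sigma_1$ be the sample version of $\sigma_1=\Var(\|\tilde x\|^2)+8$, and put
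\[
Y_n=\sqrt{n/\hat\sigma_1}\,\big(\hat R-(p+2)I_p\big).
\]
For a symmetric $Y$, let $T(Y)$ be the sum of its $d$ smallest squared eigenvalues and let $T^*(Y)=\|Y_{22}\|^2$. Thus $T^*$ is the statistic one would use if the noise subspace were known. The asymptotic test rejects if $T(Y_n)\ge\hat c_\alpha$, the upper $\alpha$-quantile of
\begin{equation}\label{eq:null}
2\chi^2_f+(2+4d/\hat\sigma_1)\chi^2_1,\qquad f=(d-1)(d+2)/2,
\end{equation}
with independent chi squared variables.

In \cite{NOTV} the statistic is displayed as a minimum of $\|U'YU\|^2$ over all $p\times d$ matrices $U$ with orthonormal columns. That minimum never exceeds $T^*$, which would seem to settle our question. But it does not have the limit \eqref{eq:null}: for $k=d=1$ it vanishes whenever the two eigenvalues have opposite signs. The minimum has to be taken over matrices of eigenvectors, which gives $T$. This is also how the test is described in words in \cite{NOTV} and restated in \cite{RN}. The inequality $T\le T^*$ is then false, as $Y=\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$ shows.

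Let $\mathcal C$ be the fourth cumulant tensor of $\tilde x$ and $\hat{\mathcal C}$ its sample version. With $(\Gamma\mathcal C)_{ab}=\sum_c\mathcal C_{abcc}$ we have $R-(p+2)I_p=\Gamma\mathcal C$. Put $\sigma=2p+8$ and $\omega=4/\sigma$. A sequence of NGCA models indexed by $n$, with $p$ and $k$ fixed, has a \emph{weak signal} if
\begin{equation}\label{eq:weak}
z\to_d N_p(0,I_p),\qquad \|z\|^8\text{ is uniformly integrable},\qquad \sqrt{n/\sigma}\,\mathcal C\to K
\end{equation}
for some tensor $K$. After rotating $z_1$ we may write
\[
M:=\Gamma K=\diag(\mu_1,\dots,\mu_k,0,\dots,0).
\]
Every such $M$ occurs with independent components. Take the $j$th component to be $(1-a_j^2)^{1/2}g_j+a_js_j$, with $g_j$ standard normal and $s_j$ standardized Laplace or uniform, and choose $a_j$ so that its excess kurtosis is $\mu_j\sqrt{\sigma/n}$. If all $\mu_j>0$, each of these models satisfies the assumptions of \cite{NOTV}.

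\begin{lemma}\label{lem:limit}
Under \eqref{eq:weak}, $\sqrt{n/\sigma}\,\hat{\mathcal C}\to_d K+W$, where $W$ is a centred Gaussian symmetric tensor with
\[
\E[W(u,u,u,u)W(v,v,v,v)]=24(u'v)^4/\sigma.
\]
Jointly with this,
\[
Y_n\to_d Y:=\Gamma(K+W)\sim M+N+\xi I_p,
\]
where $N$ is a GOE matrix and $\xi\sim N(0,\omega)$ is independent of $N$.
\end{lemma}

\section{Size of the asymptotic test}\label{sec:asy}

The null hypothesis is true all along a weak signal sequence. By Lemma~\ref{lem:limit} the rejection probability converges to
\[
\alpha(M)=\Prob(T(Y)\ge c_\alpha),\qquad\text{where}\quad \Prob(T^*(Y)\ge c_\alpha)=\alpha.
\]
When no $\mu_j$ is zero, put $t_1=\sum_j\mu_j^{-1}$ and $t_2=\sum_j\mu_j^{-2}$. We first keep $p$ fixed.

\begin{theorem}\label{th:fixed}
Let $\mu_j=\lambda\mu_j^0$ with fixed $\mu_j^0\ne0$. As $\lambda\to\infty$,
\[
\alpha(M)=\Prob\Big(2(1-t_2)\chi^2_f+\big\{2(1-t_2)+d\omega+dt_1^2\big\}\chi^2_1\ge c_\alpha\Big)+o(\lambda^{-2}).
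\]
\end{theorem}

The signal eigenvalues repel the noise eigenvalues, and this has two effects. The noise eigenvalues are squeezed together, which gives the factor $1-t_2$. They are also pushed away from zero as a group, which gives the term $t_1^2$. The mean of the approximating distribution exceeds the nominal mean by $d\{t_1^2-(d+1)t_2\}$. Since $t_1^2\le kt_2$, with equality for equal $\mu_j$, this can be positive exactly when $k>d+1$. For example, with $p=4$ and three equal and sufficiently large $\mu_j$, the test is liberal.

When $p$ is large the balance of the two effects decides the size. As $\|N\|_{op}\approx2\sqrt p$, we say that the $j$th signal is \emph{above the noise level} if $|\mu_j|\ge2\sqrt p$. In our main result $k$ and the $\mu_j$ may depend on $p$.

\begin{theorem}\label{th:main}
Let $p\to\infty$ and $k/p\to\gamma\in[0,1)$.\\
(i) If $\min_j|\mu_j|/\sqrt p\to\infty$, then
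\[
\alpha(M)=\Phi\big(\tfrac12(t_1^2-dt_2)-z_\alpha\big)+o(1).
\]
In particular, $\alpha(M)\to1$ if $\gamma>1/2$ and $\mu_1=\dots=\mu_k=\mu$ with $\sqrt p\ll\mu\ll p$.\\
(ii) If $\gamma<1/2$ and all but $o(p)$ of the signals are above the noise level, then $\limsup\alpha(M)\le\alpha$.\\
(iii) If $k\le p/16$, then $\limsup\alpha(M)\le\alpha$ with no condition on the signals.
\end{theorem}

For signals above the noise level, the worst-case size therefore tends to $\alpha$ if $\gamma<1/2$ and to one if $\gamma>1/2$.

The failure in (i) does not come from mistaking signal for noise, since the gap between the two groups of eigenvalues is an arbitrarily large multiple of the noise level. For $k$ independent signals with common excess kurtosis $\beta$, we have $\mu^2=n\beta^2/\sigma$ and
\[
\tfrac12(t_1^2-dt_2)=\frac{k(2k-p)(p+4)}{n\beta^2}.
\]
The signal becomes visible when $n\beta^2$ is of order $p^2$. For $\gamma>1/2$ the level is recovered only when $n\beta^2\gg p^3$.

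\section{Size of the bootstrap test}\label{sec:boot}

Let $\Pi(Y)$ be the orthogonal projection onto the eigenvectors of the $k$ largest absolute eigenvalues of $Y$, and let $\Pi_n=\Pi(Y_n)$. In standardized coordinates, the procedure of \cite{NOTV,NOT} generates each bootstrap observation as follows.
\begin{enumerate}
\item Draw $\hat z$ at random from the standardized observations.
\item Draw $o$ independently from $N_p(0,I_p)$.
\item Return $\Pi_n\hat z+(I_p-\Pi_n)o$.
\end{enumerate}
We ignore Monte Carlo error and let $\hat p_n$ be the conditional probability that the bootstrap statistic is at least the observed one. Write $\bar F_M(c)=\Prob(T(M+N+\xi I_p)\ge c)$, and write $K\circ\Pi$ for the tensor $K(\Pi\cdot,\Pi\cdot,\Pi\cdot,\Pi\cdot)$.

\begin{lemma}\label{lem:boot}
Under \eqref{eq:weak}, $\hat p_n\to_d\bar F_{\hat M}(T(Y))$, where $\hat M=\Gamma\big((K+W)\circ\Pi(Y)\big)$.
\end{lemma}

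The bootstrap thus uses the null distribution that belongs to $\hat M$ instead of $M$. To describe the consequence, define
\[
v(y)=\begin{cases}y^2-2,&|y|\le1,\\-y^{-2},&|y|>1,\end{cases}
\qquad
\hat y=\begin{cases}0,&|y|\le1,\\ y(1-y^{-2})^2,&|y|>1.\end{cases}
\]

\begin{theorem}\label{th:boot}
Fix $k$ and nonzero $y_1,\dots,y_k$. For each $p$ take a weak signal with independent components and $\mu_j=y_j\sqrt d$. As $p\to\infty$, both $\liminf_n\Prob(\hat p_n\le\alpha)$ and $\limsup_n\Prob(\hat p_n\le\alpha)$ converge to
\[
\Phi\Big(\tfrac12\sum_{j=1}^k\{v(y_j)-v(\hat y_j)\}-z_\alpha\Big)>\alpha,
\]
whereas $\alpha(M)\to\Phi\big(\tfrac12\sum_jv(y_j)-z_\alpha\big)<\alpha$.
\end{theorem}

An estimated signal direction contains some noise, which dilutes its kurtosis from $y$ to $\hat y$. The diluted signal squeezes the noise eigenvalues more than the true one does, so the bootstrap critical value is too small. The errors add over the signals. Hence, for any common value of the $y_j$, however large, there are $k$ and $p$ for which the limiting size is as close to one as we please. For $y_j=\sqrt2$ the two limits are $\Phi(11k/16-z_\alpha)$ and $\Phi(-k/4-z_\alpha)$; see Table~\ref{tab}.

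\begin{table}[ht]
\centering
\caption{Limiting null rejection probabilities given by Theorem~\ref{th:boot} for $y_j=\sqrt2$ and $\alpha=0.05$.}
\label{tab}
\begin{tabular}{lccccc}
\hline
$k$&1&2&3&4&5\\
\hline
Asymptotic&0.029&0.016&0.008&0.004&0.002\\
Bootstrap&0.169&0.394&0.662&0.865&0.963\\
\hline
\end{tabular}
\end{table}

\section{A corrected test for dimension}\label{sec:fix}

Let $g(Y)$ be the $k$th largest absolute eigenvalue of $Y$ and let $V=(0,I_d)'$. In place of $T\le T^*$ we show that every symmetric $Y$ with $g(Y)>0$ satisfies
\begin{equation}\label{eq:det}
\sqrt{T(Y)}\le\sqrt{T^*(Y)}+2\|YV\|^2/g(Y).
\end{equation}
Under the null hypothesis $\|Y_nV\|$ is bounded in probability, whatever the strength of the signal. Choose $a_n\to\infty$ with $a_n/\sqrt n\to0$ and put
\[
\tilde T_n=\Big(\sqrt{T(Y_n)}-a_n/g(Y_n)\Big)_+^2,
\]
with $\tilde T_n=0$ if $g(Y_n)=0$. The next result is not restricted to nearly Gaussian signals.

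\begin{theorem}\label{th:fix}
Fix $p$, $k$ and $L<\infty$. Let $\mathcal P$ be the class of NGCA models with at least $d$ noise components and $\E\|z\|^9\le L$.\\
(i) $\limsup_n\sup_{\mathcal P}\Prob(\tilde T_n\ge\hat c_\alpha)\le\alpha$.\\
(ii) For a fixed model in $\mathcal P$ in which $R-(p+2)I_p$ has rank $k$, and for alternatives contiguous to it, $\tilde T_n=T(Y_n)+o_P(1)$.\\
(iii) For a fixed distribution with finite fourth moments in which this rank exceeds $k$, $\tilde T_n\to_P\infty$.
\end{theorem}

\section{Final remarks}\label{sec:final}

The proofs of Theorems~\ref{th:fixed} and~\ref{th:main} also apply with $\omega=0$. Then $T/2$ is the likelihood ratio statistic for $\mathrm{rank}(M)\le k$ in the model $Y=M+N$. The threshold one half is therefore a property of rank testing for symmetric matrices. The dilution in Theorem~\ref{th:boot} is specific to resampling estimated non-Gaussian components.

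Theorem~\ref{th:main} leaves two cases open: the boundary $\gamma=1/2$, and the range $1/16<k/p<1/2$ when a number of signals proportional to $p$ lie below the noise level. We expect the level to hold in the second case, but have not proved it. In all results $n\to\infty$ before $p\to\infty$. The accuracy of the formulas at given $n$ and $p$, and the practical choice of $a_n$, would require a simulation study, which we have not made.

\section{Appendix: Proofs}

\subsection{Proofs of Lemmas~\ref{lem:limit} and~\ref{lem:boot}}

The tensor $\hat{\mathcal C}$ is a smooth function of the sample moments of order at most four, and uniform integrability gives the Lindeberg condition for these. By the delta method, $\sqrt n(\hat{\mathcal C}-\mathcal C)$ has the same limit as under $N_p(0,I_p)$. There the influence function of $\mathcal C(u,u,u,u)$, $\|u\|=1$, is the Hermite polynomial $(u'z)^4-6(u'z)^2+3$, which gives the covariance of $W$. The off-diagonal entries of $\Gamma W$ then have variance $\{12+2(p-2)\}/\sigma=1$. Its diagonal entries have variance $\{24+4(p-1)\}/\sigma=2+\omega$ and mutual covariance $\omega$, and other distinct entries are uncorrelated. Since $\hat\sigma_1\to_P\sigma$, Lemma~\ref{lem:limit} follows. The argument used only \eqref{eq:weak}.

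The bootstrap distribution has mean zero, identity covariance matrix and cumulant tensor $\hat{\mathcal C}\circ\Pi_n$. The empirical distribution of the standardized observations converges in probability to $N_p(0,I_p)$, weakly and in its eighth moment, and hence so does the bootstrap distribution. The map $\Pi$ is almost surely continuous at $Y$, so
\[
\big(Y_n,\sqrt{n/\sigma}\,\hat{\mathcal C}\circ\Pi_n\big)\to_d\big(Y,(K+W)\circ\Pi(Y)\big).
\]
In an almost sure representation of this convergence, the bootstrap distributions satisfy \eqref{eq:weak}. By Lemma~\ref{lem:limit}, the conditional tail function of the bootstrap statistic converges to the continuous function $\bar F_{\hat M}$, and hence converges uniformly. This proves Lemma~\ref{lem:boot}, whether or not the statistic is scaled by $\hat\sigma_1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:fixed}}

Outside an event of probability $o(\lambda^{-2})$ we have $\|N\|,|\xi|\le\log\lambda$. In this proof $O(\cdot)$ ignores powers of $\log\lambda$. Put
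\[
B=(M_{11}+N_{11})^{-1}N_{12},\quad S=N_{22}-N_{21}B,\quad \Lambda=(I_d+B'B)^{-1/2},\quad U=\begin{pmatrix}-B\\I_d\end{pmatrix}\Lambda.
\]
Then $U'U=I_d$, $(M+N)U=VS\Lambda$ and $U'(M+N)U=\Lambda S\Lambda$. In an orthonormal basis extending $U$, the off-diagonal block of $M+N$ is $O(\lambda^{-1})$, and the spectra of the diagonal blocks are at a distance of order $\lambda$. Deleting the off-diagonal block moves each ordered eigenvalue by at most its squared norm divided by this distance \cite{LiLi}. Therefore
\[
T(Y)=\|\Lambda S\Lambda+\xi I_d\|^2+O(\lambda^{-3}).
\]

Given $N_{11}$ and $N_{12}$, the matrix $\Lambda S\Lambda+\xi I_d$ is Gaussian. Its mean is $m=-N_{21}M_{11}^{-1}N_{12}+O(\lambda^{-2})$, and its covariance differs from that of $Y_{22}$ by some $\Delta=O(\lambda^{-2})$. For a nondegenerate Gaussian vector, the probability that its squared norm exceeds $c$ is smooth in the mean, the covariance and $c>0$. It is even in the mean, and its derivative in the covariance is half its Hessian in the mean. Up to $o(\lambda^{-2})$, $\alpha(M)$ is therefore the rejection probability for a centred Gaussian matrix whose covariance is that of $Y_{22}$ plus $\E(m\otimes m+\Delta)$, the expectation being taken over $\|N_{11}\|,\|N_{12}\|\le\log\lambda$.

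Let $\Sigma$ be the covariance of $N_{22}$. The matrix $N_{21}M_{11}^{-1}N_{12}$ has mean $t_1I_d$ and covariance $t_2\Sigma$. Also $\Lambda=I_d-B'B/2+O(\lambda^{-4})$ and $\E B'B=t_2I_d+o(\lambda^{-2})$, so $\E\Delta=-2t_2\Sigma+o(\lambda^{-2})$. The resulting covariance is $(1-t_2)\Sigma+(\omega+t_1^2)I_d\otimes I_d$. Splitting the matrix into its traceless and scalar parts gives the result. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}

The ratio $k/d$ is bounded. Put
\[
y_j=\frac{\mu_j}{\sqrt d},\qquad \nu_p=\frac1d\sum_{j\le k}\delta_{y_j},\qquad \varepsilon_p=\int\min(1,y^{-2})\,d\nu_p,\qquad X=\frac{M+N}{\sqrt d},
\]
and $y_j=0$ for $j>k$. Recall that $\|N\|_{op}/\sqrt p\to_P2$, with bounded moments. From \eqref{eq:null},
\begin{equation}\label{eq:clt}
\{T^*(Y)-\E T^*(Y)\}/(2d)\to_dN(0,1),\qquad c_\alpha/d^2\to1.
\end{equation}

In this subsection and the next, $z$ is a complex variable and $\eta=\im z>0$. For a finite measure $\nu$ on $\R$, let
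\[
H_\nu(w)=w+\frac1w+\int\frac{d\nu(y)}{w-y}.
\]
We use the following facts \cite{Pastur,Biane}. The equation $H_\nu(w)=z$ has a unique solution $w_\nu(z)$ in the upper half plane. It is analytic and $\im w_\nu(z)\ge\eta$. The function $z-w_\nu(z)$ is the Cauchy transform $\int(z-x)^{-1}d\rho_\nu(x)$ of a measure of mass $1+\nu(\R)$. For real $y$, $1/(w_\nu(z)-y)$ is the Cauchy transform of a probability measure $\rho_{\nu,y}$, so that $\rho_\nu=\int\rho_{\nu,y}\,d(\delta_0+\nu)(y)$. For $\nu=0$ we get the semicircle law $\rho_0$ on $[-2,2]$.

For $\phi\in C_c^\infty(\R)$ we also use the Helffer--Sj\"ostrand formula
\begin{equation}\label{eq:hs}
\phi(x)=-\frac1\pi\int_{\mathbb C}\frac{\bar\partial\tilde\phi(z)}{z-x}\,d^2z.
\end{equation}
Here $\tilde\phi$ is a compactly supported extension of $\phi$, and $\bar\partial\tilde\phi$ vanishes on $\R$ to any prescribed order. Thus estimates for Cauchy transforms pass to integrals of $\phi$ if their constants grow at most like a power of $1/\eta$ for bounded $z$. All $O(\cdot)$ terms involving $z$ below have this property, uniformly in $M$.

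We need four lemmas. The first uses a standard Gaussian argument, see \cite{PS}. We give it because $M$ is unbounded and the error in (b) must be $o_P(1)$ without normalizing the trace.

\begin{lemma}\label{lem:rmt}
Let $\phi\in C_c^\infty(\R)$.\\
(a) For deterministic diagonal matrices $D$ with bounded entries $D_j$,
\[
\tr D\phi(X)=\sum_jD_j\int\phi\,d\rho_{\nu_p,y_j}+o_P(d).
\]
(b) If $\varepsilon_p\to0$, then
\[
\tr\phi(Y/\sqrt d)-\tr\phi(Y_{22}/\sqrt d)=d\int\phi\,d(\rho_{\nu_p}-\rho_0)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $G=(z-X)^{-1}$, $s=d^{-1}\tr G$, $\tilde w=z-\E s$, $Q=(\tilde w-M/\sqrt d)^{-1}$ and $w=w_{\nu_p}(z)$. Gaussian integration by parts gives $\E[NG]/\sqrt d=\E[sG]+d^{-1}\E G^2$, that is,
\[
\E G=Q(I_p+F),\qquad F=\E[(s-\E s)G]+d^{-1}\E G^2.
\]
By the Gaussian Poincar\'e inequality, $\Var(d^{-1}\tr BG)=O(d^{-2})\|B\|_{op}^2$ for deterministic $B$. Hence $\|F\|_{op}=O(d^{-1})$ and
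\[
e:=d^{-1}\tr QF=d^{-2}\tr(Q\,\E G^2)+O(d^{-2}).
\]
Taking the trace of $\E G$ gives $H_{\nu_p}(\tilde w)=z-e$. If $|e|\le\eta/2$, then $\tilde w=w_{\nu_p}(z-e)$. Otherwise $|\tilde w-w|\le C/\eta\le2C|e|/\eta^2$. In both cases $\tilde w-w=O(d^{-1})$, so
\begin{equation}\label{eq:EG}
\big\|\E G-(w-M/\sqrt d)^{-1}\big\|_{op}=O(d^{-1}).
\end{equation}
With the variance bound and \eqref{eq:hs}, this proves (a).

Let $\varepsilon_p\to0$. By uniqueness, $w\to w_0$ locally uniformly. Cauchy's formula allows us to differentiate \eqref{eq:EG}, and $\E G^2=-\partial_z\E G$. For fixed $z$ we obtain
\[
\E\tr G-d(z-w)=d(w-\tilde w)=(w')^2\int\frac{d(\delta_0+\nu_p)(y)}{(w-y)^3}+o(1)\to\frac{(w_0')^2}{w_0^3}.
\]
The case $k=0$ gives the same limit for the resolvent of $N_{22}/\sqrt d$. Pad that resolvent with zeros to a $p\times p$ matrix $G_0$, and let $J=\diag(I_k,0)$. Then
\[
G-G_0=GJ(I_p+NG_0/\sqrt d),\qquad \|GJ\|^2=-\eta^{-1}\im\tr JG\le k\eta^{-2}.
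\]
By \eqref{eq:EG}, $\E\|GJ\|^2=o(d)$, and so $\E\|G^2-G_0^2\|^2=o(d)$. The Poincar\'e inequality now gives
\[
\Var(\tr G-\tr G_0)\le2d^{-1}\E\|G^2-G_0^2\|^2\to0.
\]
Finally, including $\xi$ replaces $z$ by $z-\xi/\sqrt d$, where $\xi/\sqrt d$ has standard deviation $O(d^{-1})$. This changes $\tr G-\tr G_0$ by $d^{-1/2}\xi\tr(G^2-G_0^2)+O(\xi^2)$, which tends to zero in mean. Each of these errors is bounded by a power of $1/\eta$, so (b) follows from \eqref{eq:hs} by dominated convergence.
\end{proof}

The next lemma shows that, once the noise eigenvalues form a separate group, the shift and the squeeze of Theorem~\ref{th:fixed} give their second moment exactly.

\begin{lemma}\label{lem:sep}
Let $\kappa>0$ and $y_0>(1+\kappa^{1/3})^{3/2}$. Suppose $\nu(\R)\le\kappa$ and $\nu$ is carried by $\{|y|\ge y_0\}$. Put $\tau_j=\int y^{-j}d\nu$. There is an interval $I$ such that, for $|y|\ge y_0$,
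\[
\rho_\nu(I)=1,\qquad \int_Ix^2d\rho_\nu=1+\tau_1^2-\tau_2,\qquad
\rho_{\nu,y}(I)=\frac1{y^2},\qquad \int_Ix\,d\rho_{\nu,y}=\frac1{y^3}-\frac{\tau_1}{y^2}.
\]
Its endpoints are bounded, and bounded away from the supports of these measures, by constants depending only on $\kappa$ and $y_0$.
\end{lemma}

\begin{proof}
Write $H=H_\nu$ and $u=(1+\kappa^{1/3})^{1/2}$. Then $u^{-2}+\kappa(y_0-u)^{-2}<1$. Hence, on a fixed annulus around the circle $|w|=u$,
\begin{equation}\label{eq:ann}
\int|w-y|^{-2}\,d(\delta_0+\nu)(y)\le c<1.
\end{equation}
On this annulus $\im H(w)$ has the sign of $\im w$. By the Cauchy--Schwarz inequality, all difference quotients of $H$ lie within $c$ of 1. So $H$ maps the circle onto a positively oriented Jordan curve that meets $\R$ only at the endpoints of $I=[H(-u),H(u)]$. Its inverse continues $w_\nu$ analytically, with real values, across fixed neighbourhoods of these endpoints. This proves the last claim.

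Apply Cauchy's formula on this curve, substitute $z=H(w)$ and integrate by parts. The only singularity inside the circle is at zero, so
\begin{align*}
\int_Ix^jd\rho_\nu&=\Res_0H^j(H-w)H'=\Res_0\frac{H^{j+1}}{j+1},\\
\int_Ix^jd\rho_{\nu,y}&=\Res_0\frac{H^jH'}{w-y}=\Res_0\frac{H^{j+1}}{(j+1)(w-y)^2}.
\end{align*}
Now insert $H(w)=w^{-1}-\tau_1+(1-\tau_2)w+O(w^2)$.
\end{proof}

To bound $T$ from above, let $B$ be symmetric, let $r^2$ be the $d$th smallest eigenvalue of $B^2$, and let $0\preceq P\preceq I_p$. Then
\begin{equation}\label{eq:var}
T(B)=dr^2-\tr(r^2-B^2)_+\le\tr B^2P+r^2(d-\tr P).
\end{equation}
For $B=X$ and $B=Y/\sqrt d$, the minimax principle gives $r\le\|BV\|_{op}$. Hence $r^2\le c_1$ with probability tending to one, for some constant $c_1>4$.

\begin{lemma}\label{lem:push}
Let $k/d\le\kappa<1$ and $y_0>(1+\kappa^{1/3})^{3/2}$. Put $a(y)=(1-|y|/y_0)_+$ and
\[
\psi(y)=a(y)^2-\frac{(1-\kappa)(1+2a(y))}{\max(y^2,y_0^2)}.
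\]
Then $T(Y)/d^2\le1+\int\psi\,d\nu_p+o_P(1)$.
\end{lemma}

\begin{proof}
Let $\bar y=\pm\max(|y|,y_0)$ with the sign of $y$, taking $+$ at zero, and let $h=1/\bar y$. Replace each $y_j$, $j\le k$, by $\bar y_j$ in $X$ and call the result $\bar X$. Then $D=X-\bar X$ is diagonal and bounded, with entries $-a(y_j)\bar y_j$ for $j\le k$ and zero otherwise.

Lemma~\ref{lem:sep} applies to the $\bar y_j$, with $\tau_j=\int h^jd\nu_p$. Arguing along subsequences, we may assume that the endpoints of $I$ converge. Then for large $p$ a single $\chi\in C_c^\infty$, $0\le\chi\le1$, agrees with the indicator of $I$ on all the supports in that lemma. Take $P=\chi(\bar X)$. We have
\[
\tr X^2P=\tr\bar X^2\chi(\bar X)+2\tr D\bar X\chi(\bar X)+\tr D^2\chi(\bar X).
\]
Lemmas~\ref{lem:rmt}(a) and~\ref{lem:sep} give $d^{-1}\tr P\to_P1$ and
\[
d^{-1}\tr X^2P=1+\tau_1^2-\tau_2+\int\{a^2-2ah(h-\tau_1)\}\,d\nu_p+o_P(1).
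\]
Here $\tau_1^2\le\kappa\tau_2$. Where $a>0$, $|h|$ takes its largest value $1/y_0$, so $|\tau_1|\le\kappa|h|$ and $h(h-\tau_1)\ge(1-\kappa)h^2$. By \eqref{eq:var}, the claim holds for $T(M+N)/d^2=T(X)/d$. Since $\sqrt T$ is the distance to the matrices of rank at most $k$, adding $\xi I_p$ changes it by at most $\sqrt p\,|\xi|=O_P(1)$.
\end{proof}

Lemma~\ref{lem:push} is too crude when $\varepsilon_p\to0$. For that case we use the following.

\begin{lemma}\label{lem:small}
Let $k/d\le\kappa<1$, $\varepsilon_p\to0$ and $\theta=(1-\kappa)/16$. Fix a smooth $\chi$, $0\le\chi\le1$, equal to one near $[-2,2]$ and to zero for $x^2\ge4+\theta$. Fix $c\ge4-\theta$ and put $\phi_c(x)=(x^2-c)\chi(x)$. Then $\int\phi_c\,d(\rho_{\nu_p}-\rho_0)\le0$ for all large $p$.
\end{lemma}

\begin{proof}
Put $\tau=\int_{|y|>1}y^{-1}d\nu_p$, so that $\tau^2\le\kappa\varepsilon_p$. Let
\[
q_y(w)=(w-y)^{-1}+y^{-1}1_{\{|y|>1\}},\qquad q=\int q_y\,d\nu_p(y).
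\]
Then $\im q\le0$. For $\im w\ge\eta$ and $|w|\le C/\eta$, both $q$ and $q'$ are $O(\varepsilon_p)$. The equation for $w=w_{\nu_p}(z)$ reads $w+1/w=z+\tau-q(w)$, and so
\[
w=w_0(z+\tau-q(w))=w_0(z+\tau)-w_0'(z)q(w_0(z))+O(\varepsilon_p^{3/2}).
\]
Constants integrate to zero against $\bar\partial\tilde\phi_c$. Hence \eqref{eq:hs} gives
\[
\int\phi_c\,d\rho_{\nu_p}=\int\phi_c(x-\tau)\,d\rho_0(x)+\int\ell\,d\nu_p+O(\varepsilon_p^{3/2}),\qquad
\ell(y)=-\frac1\pi\int\bar\partial\tilde\phi_c\;w_0'\,q_y(w_0)\,d^2z.
\]
For large $p$, the first term is $\int\phi_c\,d\rho_0+\tau^2$.

We may take $\tilde\phi_c(z)=z^2-c$ near $[-2,2]$. Off this segment $w_0'q_y(w_0)$ is analytic, except for a simple pole with residue one at $y+1/y$ when $|y|>1$. By Green's formula,
\[
\ell(y)=\frac1{2\pi i}\oint\{(w+1/w)^2-c\}q_y(w)\,dw+1_{\{|y|>1\}}\phi_c(y+1/y),
\]
where the contour lies just outside the unit circle. Thus $\ell(y)=y^2+2-c$ for $|y|\le1$, and $\ell(y)=-y^{-2}+\phi_c(y+1/y)$ for $|y|>1$. Since $\phi_c\le2\theta$, and $\phi_c(y+1/y)=0$ for $|y|\ge2$, we have $\ell(y)\le-(1-8\theta)\min(1,y^{-2})$. The difference of the integrals is therefore at most $-(1-\kappa)\varepsilon_p/2+O(\varepsilon_p^{3/2})$.
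\end{proof}

\emph{Proof of (i).} Here $\min_{j\le k}|y_j|\to\infty$, so $\varepsilon_p\to0$. Fix a large $L$. By Weyl's inequality, with probability tending to one $Y/\sqrt d$ has $d$ eigenvalues in $[-L,L]$ and the others outside $[-2L,2L]$, and the spectrum of $Y_{22}/\sqrt d$ lies in $[-L,L]$. Take $\phi\in C_c^\infty$ supported in $[-2L,2L]$ and equal to $x^2$ on $[-L,L]$.

The interval $I$ of Lemma~\ref{lem:sep} lies in $[-L,L]$. For large $p$, \eqref{eq:ann} holds throughout $u\le|w|\le3L$, so $\rho_{\nu_p}$ has no other mass in $[-2L,2L]$. Since $\tau_1=t_1/\sqrt d$ and $\tau_2=t_2$, Lemmas~\ref{lem:rmt}(b) and~\ref{lem:sep} give
\[
\{T(Y)-T^*(Y)\}/d=d(\tau_1^2-\tau_2)+o_P(1)=t_1^2-dt_2+o_P(1).
\]
Now use \eqref{eq:clt}. For equal $\mu_j$ we have $t_1^2-dt_2=k(k-d)/\mu^2$, which gives the last statement.

\emph{Proof of (ii) and (iii).} We first choose $\kappa$ and $y_0$ in Lemma~\ref{lem:push} so that, for some $c_0>0$,
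\begin{equation}\label{eq:psi}
\int\psi\,d\nu_p\le-c_0\varepsilon_p+o(1).
\end{equation}
In case (ii), $k/d\to\kappa_0<1$, and $(1+\kappa_0^{1/3})^3<4(1+\kappa_0)$ by strict convexity. Take $\kappa$ slightly larger than $\kappa_0$ and $(1+\kappa^{1/3})^{3/2}<y_0<2\sqrt{1+\kappa_0}$. Then $\nu_p([-y_0,y_0])\to0$, and $\psi(y)=-(1-\kappa)y^{-2}$ outside this interval, so \eqref{eq:psi} holds. In case (iii), take $\kappa=1/15$ and $y_0=1.67$. Then
\[
(1+\kappa^{1/3})^3<2.78<y_0^2<3(1-\kappa).
\]
Since $a^2\le(1+2a)/3$ on $[0,1]$, we get $\psi(y)\le-c_0\min(1,y^{-2})$ for all $y$, and \eqref{eq:psi} holds again.

Passing to a subsequence, we may assume that $\varepsilon_p$ converges. If the limit is positive, then Lemma~\ref{lem:push}, \eqref{eq:psi} and \eqref{eq:clt} give $\alpha(M)\to0$.

Suppose the limit is zero, and apply \eqref{eq:var} with $B=Y/\sqrt d$ and $P=\chi(B)$, where $\chi$ is as in Lemma~\ref{lem:small}. By Lemma~\ref{lem:rmt}(a), the eigenvalue counting measure of $B$, divided by $d$, converges vaguely to $\rho_0$. So $4-\theta\le r^2\le c_1$ with probability tending to one. The right side of \eqref{eq:var} is linear in $r^2$. Taking maxima over $c\in\{4-\theta,c_1\}$, Lemmas~\ref{lem:rmt}(b) and~\ref{lem:small} therefore give, with probability tending to one,
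\[
\frac{T(Y)}d\le\max_c\{dc+\tr\phi_c(Y/\sqrt d)\}
\le\max_c\{dc+\tr\phi_c(Y_{22}/\sqrt d)\}+o_P(1)=\frac{T^*(Y)}d+o_P(1).
\]
The last step holds because $\chi=1$ on the spectrum of $Y_{22}/\sqrt d$ with probability tending to one. By \eqref{eq:clt}, $\limsup\alpha(M)\le\alpha$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:boot}}

First let $k$ be fixed and $\mu_j/\sqrt d\to y_j\in\R$. By \cite[Theorem~2.1]{BGN} and Weyl's inequality, the $k$ largest absolute eigenvalues of $Y/\sqrt d$ converge in probability, to $|y_j|+1/|y_j|$ for each $|y_j|>1$ and to 2 for each remaining $j$. Also $\|Y\|^2=T^*(Y)+d\sum_j(2+y_j^2)+o_P(d)$. Subtracting the $k$ largest squared eigenvalues and using \eqref{eq:clt},
\begin{equation}\label{eq:shift}
\frac{T(Y)-\E T^*(Y)}{2d}\to_dZ+\frac12\sum_jv(y_j),\qquad Z\sim N(0,1).
\end{equation}
This gives the limit of $\alpha(M)$.

Next we find $\hat M$. By the Schur complement formula, the leading $k\times k$ block of the resolvent of $Y/\sqrt d$ converges in probability to $\diag\{1/(w_0(z)-y_j)\}$. So the matrix-valued spectral measure of this block converges to $\diag(\rho_{0,y_j})$. The measure $\rho_{0,y}$ has no atom at $\pm2$. Its only mass outside $[-2,2]$ is an atom $1-y^{-2}$ at $y+1/y$, present when $|y|>1$. For each $\delta>0$, with probability tending to one, $\Pi=\Pi(Y)$ lies between the spectral projections of $Y/\sqrt d$ on $\{|x|>2+\delta\}$ and on $\{|x|>2-\delta\}$. Hence, for the coordinate vectors $e_i,e_j$ with $i,j\le k$,
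\begin{equation}\label{eq:overlap}
e_i'\Pi e_j\to_P\delta_{ij}(1-y_j^{-2})_+.
\end{equation}

For independent components $K=\sum_j\mu_je_j^{\otimes4}$, and so
\[
\hat M=\sum_{j\le k}\mu_j\|\Pi e_j\|^2\,(\Pi e_j)(\Pi e_j)'+\Gamma(W\circ\Pi).
\]
For unit vectors $u_1,u_2$, the difference of the values of the quartic form $W$ has variance
\[
48\{1-(u_1'u_2)^4\}/\sigma\le96\|u_1-u_2\|^2/\sigma.
\]
The Sudakov--Fernique inequality bounds the expected maximum of this form on the unit sphere by $\sqrt{96p/\sigma}<7$. By symmetry and polarization, $\|\Gamma(W\circ\Pi)\|_{op}=O_P(1)$. The range of $\hat M$ lies in that of $\Pi$, and by \eqref{eq:overlap} the $k$ eigenvalues of $\hat M/\sqrt d$ on this space converge in probability to $\hat y_1,\dots,\hat y_k$.

The function $\bar F_M$ depends only on the eigenvalues of $M$, and the distribution functions in \eqref{eq:shift} converge uniformly. Applying \eqref{eq:shift} to both $M$ and $\hat M$,
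\[
\bar F_{\hat M}(T(Y))\to_d1-\Phi\Big(Z+\tfrac12\sum_j\{v(y_j)-v(\hat y_j)\}\Big).
\]
This limit has no atoms, so Lemma~\ref{lem:boot} gives the stated rejection probability. The strict inequalities hold because $v$ is negative and strictly increasing in $|y|$, and $|\hat y|<|y|$ for $y\ne0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:fix}}

We first prove \eqref{eq:det}. Put $b=\|YV\|$, $g=g(Y)$ and $\Pi=\Pi(Y)$. Ky Fan's minimum principle for $Y^2$ gives $T\le b^2$, which settles the case $g\le b$. Let $g>b$, and let $U$ hold the eigenvectors used in $T$. Then $\|\Pi V\|\le b/g$, and the square matrix $O=U'V$ satisfies $O'O=I_d-V'\Pi V\succeq(1-b^2/g^2)I_d$. From $V'YV=O'(U'YU)O+(\Pi V)'YV$ we get
\[
\sqrt{T^*}\ge(1-b^2/g^2)\sqrt T-b^2/g\ge\sqrt T-2b^2/g.
\]

For (i), take any sequence of models in $\mathcal P$. Along a subsequence the law of $z$ converges, together with its moments up to order eight, to a law under which $z_2$ is still Gaussian and independent of $z_1$. As in Lemma~\ref{lem:limit}, $\hat\sigma_1$ converges to the value $\sigma_1$ for that law, and $\sqrt n(\hat R-R)$ has the same limit as under that law. Since $RV=(p+2)V$, we have $\|Y_nV\|=O_P(1)$. The influence function of $\hat R_{22}$ is
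\[
(\|z\|^2-p-4)z_2z_2'-(\|z\|^2-p-2)I_d,
\]
with no condition on the kurtosis of $z_1$. So $T^*(Y_n)$ has the limit \eqref{eq:null} with $\sigma_1$ in place of $\hat\sigma_1$ \cite[Lemmas~1--3]{NOTV}. As $a_n\to\infty$, \eqref{eq:det} gives $\tilde T_n\le T^*(Y_n)$ with probability tending to one, and (i) follows.

In (ii) and (iii), $g(Y_n)/\sqrt n$ converges in probability to a positive constant, so $a_n/g(Y_n)\to_P0$. In (ii), $T(Y_n)=O_P(1)$, which gives the claim under the fixed model and hence under contiguous alternatives. In (iii), $T(Y_n)/n$ has a positive limit. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Blanchard} G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, and K.-R.~M\"uller, ``In search of non-Gaussian components of a high-dimensional distribution,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~247--282, 2006.

\bibitem{Cardoso} J.-F.~Cardoso, ``Source separation using higher order moments,'' in \emph{Proc. ICASSP}, 1989, pp.~2109--2112.

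\bibitem{NOTV} K.~Nordhausen, H.~Oja, D.~E.~Tyler, and J.~Virta, ``Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace,'' arXiv:1701.06836, 2017.

\bibitem{NOT} K.~Nordhausen, H.~Oja, and D.~E.~Tyler, ``Asymptotic and bootstrap tests for subspace dimension,'' \emph{J. Multivariate Anal.}, vol.~188, 104830, 2022.

\bibitem{RN} U.~Radoji\v{c}i\'c and K.~Nordhausen, ``Non-Gaussian component analysis: testing the dimension of the signal subspace,'' arXiv:2007.02751, 2020.

\bibitem{JRM} Z.~Jin, B.~B.~Risk, and D.~S.~Matteson, ``Optimization and testing in linear non-Gaussian component analysis,'' \emph{Stat. Anal. Data Min.}, vol.~12, pp.~141--156, 2019.

\bibitem{GKMC} P.~Guggenberger, F.~Kleibergen, S.~Mavroeidis, and L.~Chen, ``On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression,'' \emph{Econometrica}, vol.~80, pp.~2649--2666, 2012.

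\bibitem{Concordet} D.~Concordet, ``Nonstandard likelihood-ratio limits under semidefinite rank constraints,'' arXiv:2607.13761, 2026.

\bibitem{ChenFang} Q.~Chen and Z.~Fang, ``Improved inference on the rank of a matrix,'' \emph{Quant. Econ.}, vol.~10, pp.~1787--1824, 2019.

\bibitem{Drton} M.~Drton, ``Likelihood ratio tests and singularities,'' \emph{Ann. Statist.}, vol.~37, pp.~979--1012, 2009.

\bibitem{Pastur} L.~A.~Pastur, ``On the spectrum of random matrices,'' \emph{Theoret. Math. Phys.}, vol.~10, pp.~67--74, 1972.

\bibitem{Biane} P.~Biane, ``On the free convolution with a semi-circular distribution,'' \emph{Indiana Univ. Math. J.}, vol.~46, pp.~705--718, 1997.

\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' \emph{Adv. Math.}, vol.~227, pp.~494--521, 2011.

\bibitem{LiLi} C.-K.~Li and R.-C.~Li, ``A note on eigenvalues of perturbed Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~395, pp.~183--190, 2005.

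\bibitem{PS} L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}. Providence, RI: Amer. Math. Soc., 2011.

\end{thebibliography}
\end{document}
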